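\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{example}[theorem]{\bf Example}
\newtheorem{remark}[theorem]{\bf Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\G}{{\mathbb G}}
\newcommand{\J}{{\mathbb J}}
\renewcommand{\L}{{\mathbb L}}
\renewcommand{\S}{{\mathbb S}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\nrm}[1]{|\!|\!| {#1} |\!|\!|}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\pf}{\noindent{\bf Proof: }}
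\newcommand{\eproof}{$\blacksquare$\vskip 2ex}
\newcommand{\vone}{\vskip 2ex}

\begin{document}

\title{\sc Spectral-norm mapping problems for automorphism groups and a sharp Witt extension theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent{\bf Abstract.} Let $\G$ be the automorphism group of a nondegenerate symmetric, skew-symmetric, Hermitian or skew-Hermitian form on $\R^n$ or $\C^n$, with matrix $M$. We express the spectral-norm distance from any matrix to $\{A\in\G: AX=B\}$ through the supremum of one eigenvalue of a Hermitian pencil in one real parameter. This gives the distance to the symplectic, pseudo-orthogonal, pseudo-unitary and complex orthogonal groups, and structured backward errors of invariant pairs for these groups. For rational data, the distance can be compared with a rational number in polynomial time. The same method determines $\inf\|AX-B\|_2$ over $\G$ and over its Lie and Jordan algebras. For unitary $M$ we obtain two sharp bounds that do not depend on the dimension. First, every matrix $A$ lies within $(\|A^\star A-I\|_2\|AA^\star-I\|_2)^{1/2}$ of $\G$. Second, if an isometry between two subspaces and its inverse both have norm at most $\nu$, then it has an extension $A\in\G$ with $\|A\|_2+\|A\|_2^{-1}\le 1+\nu^2$.}

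\vone\noindent{\bf Keywords.} Structured mapping problem, automorphism group, nearest symplectic matrix, structured backward error, Witt's theorem, neutral subspace.

\vone\noindent{\bf AMS subject classification:} 15A24, 15A60, 15A63, 15A22, 65F15.

\section{Introduction}

A scalar product on $\K^n$, where $\K=\R$ or $\C$, defines an adjoint $A\mapsto A^\star$ and three classes of structured matrices. These are the Jordan algebra $\J$ ($A^\star=A$), the Lie algebra $\L$ ($A^\star=-A$) and the automorphism group $\G$ ($A^\star A=I$). The {\em structured mapping problem} asks for a matrix $A$ in one of these classes with $AX=B$, preferably one of smallest norm. Its solution is the main tool for computing structured backward errors \cite{AA13,MMT,Tis}.

For the two algebras of a unitary scalar product the problem is well understood. Mackey, Mackey and Tisseur \cite{MMT} solved it for vectors, and Adhikari and Alam \cite{AA13} for matrices. In \cite{AA15} the latter authors also solved the inverse least-squares problem $\min\|AX-B\|_F$ over these algebras. They found the solutions of smallest spectral norm by means of the dilation theorem of Davis, Kahan and Weinberger \cite{DKW}.

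These arguments use the linearity of the class, and they do not apply to $\G$. The groups include the symplectic, pseudo-orthogonal, pseudo-unitary and complex orthogonal matrices. They are not convex and are usually not compact. Witt's theorem decides whether $AX=B$ has a solution in $\G$, and the solutions can be described \cite{BMRRR}, but this does not tell how small a solution can be. Moreover, a backward error is the distance from a given matrix to the set of solutions, and for a group this cannot be reduced to a smallest-norm problem by translation. We therefore study the following problems, for all three classes.

\vone\noindent{\sc Problem-I.} {\bf (Nearest structured mapping)} Given $\S\in\{\G,\J,\L\}$, $A_0\in\K^{n\times n}$ and $X,B\in\K^{n\times k}$, determine
$$\eta^{\S}(A_0;X,B):=\inf\{\|A-A_0\|_2 : A\in\S,\ AX=B\}.$$

\noindent{\sc Problem-II.} {\bf (Inverse least squares in the spectral norm)} Given $\S\in\{\G,\J,\L\}$ and $X,B\in\K^{n\times p}$, determine
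$$\rho^{\S}(X,B):=\inf\{\|AX-B\|_2 : A\in\S\}.$$

For $k=0$, {\sc Problem-I} asks for the distance $\dist_2(A_0,\G)$ to the group. Earlier work on this distance mostly uses the Frobenius norm; see \cite{NP} for matrix nearness problems in general. Baaijens and Draisma \cite{BD} count the complex critical points of the Frobenius distance to the symplectic groups of orders $2$, $4$ and $6$, and leave the general count open. Xie, Zhu and Tang \cite{XZT} show that a semidefinite relaxation of the nearest $2m\times 2k$ symplectic matrix problem is exact for all data precisely when $m\ge 2k-1$. This excludes the square case, except in order $2$. In the spectral norm, the indefinite polar decomposition gives a local estimate that involves the norm of the polar factor \cite{Hig}. We know of no earlier exact formula that covers the noncompact groups.

We solve both problems for every nonsingular $M$ that is symmetric, skew-symmetric, Hermitian or skew-Hermitian (Theorems~\ref{thm:map} and~\ref{thm:ls}). For example, the distance $d$ from a real $n\times n$ matrix $A_0$ to the real symplectic group $\{A:A^TMA=M\}$ satisfies
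$$\frac{d^2}{1+d^2}=\sup_{t\in\R}\lambda_n\left(\mat{it(A_0^TMA_0-M)& itA_0^TM\\ itMA_0& I+itM}\right),$$
where $\lambda_n$ is the $n$-th smallest eigenvalue. We then derive two bounds in which neither the dimension nor any further condition number appears. We state them here for unitary $M$.

\begin{itemize}
\item Every $A_0$ satisfies $\dist_2(A_0,\G)^2\le\|A_0^\star A_0-I\|_2\,\|A_0A_0^\star-I\|_2$ (Theorem~\ref{thm:dist}).
\item Suppose that $X$ and $B$ have full column rank and that $AX=B$ is solvable in $\G$. Put $\nu:=\max(\|BX^\dagger\|_2,\|XB^\dagger\|_2)$. Then the smallest norm $\sigma$ of a solution in $\G$ satisfies $\sigma+\sigma^{-1}\le1+\nu^2$. If $k$ is at most the Witt index of $M$, then $\sigma^2+\sigma^{-2}\le 2\nu^2$, and $\sigma$ equals the largest distortion of a single vector in an explicit norm (Theorem~\ref{thm:witt}).
\end{itemize}
Equality can occur in each of these bounds. The second result plays for $\G$ the role that norm-preserving dilation plays for $\J$ and $\L$. It holds however degenerate the form may be on $\range(X)$. Extensions of isometries in spaces with an indefinite metric are a classical subject \cite{AI,BMRRR}; our contribution is the optimal norm.

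The proofs rest on a criterion for the existence of a neutral subspace on which a given Hermitian form is nonnegative (Theorem~\ref{thm:neutral}). For complex Hermitian forms, this criterion is essentially the theorem of Li and Sze \cite{LS} on higher rank numerical ranges; see also Woerdeman \cite{Woe}. We follow their idea of splitting off canonical blocks and pairing the remaining eigenvalues. For complex symmetric forms, a closely related inertia theorem is due to Bernhardsson, Rantzer and Qiu \cite{BRQ}, and Karow \cite{Kar} uses one-parameter eigenvalue formulas of this kind for linear perturbation classes. We need the criterion for all real and complex types of forms, and we give a full proof.

\vone\noindent{\bf Notation.} The symbol $*$ stands for a fixed one of $T$ (transpose) and $H$ (conjugate transpose); the two agree when $\K=\R$. We write $X^\dagger$ for the Moore--Penrose inverse, $\|\cdot\|_2$ for the spectral norm and $\|z\|$ for the Euclidean norm of a vector. For Hermitian $P$, the eigenvalues are $\lambda_1(P)\le\lambda_2(P)\le\cdots$, the inertia is $\In(P)$, and the numbers of positive and of nonnegative eigenvalues are $\pi(P)$ and $\pi_0(P)$. The last three symbols are also used for Hermitian forms.

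\section{Structured matrices}

Throughout, $M\in\K^{n\times n}$ is nonsingular and $M^*=\pm M$. It is assumed to be unitary only where we say so. With $A^\star:=M^{-1}A^*M$, we have
$$\G=\{A:A^*MA=M\},\quad \J=\{A:A^*M=MA\},\quad \L=\{A:A^*M=-MA\}.$$

Let $F\in\K^{N\times N}$ satisfy $F^*=\pm F$. A subspace of $\K^N$ is {\em neutral} for $F$ if $z^*Fw=0$ for all $z,w$ in the subspace. Set
$$F_\G:=\mat{M&0\\0&-M},\qquad F_\J:=\mat{0&M\\-M&0},\qquad F_\L:=\mat{0&M\\M&0}.$$
These matrices are nonsingular and satisfy $F_\S^*=\pm F_\S$. Direct multiplication shows that
\begin{equation}\label{eq:graph}
A\in\S\iff \mbox{the graph $\{(x,Ax):x\in\K^n\}$ is neutral for $F_\S$.}
\end{equation}
This allows us to treat the three classes together.

\begin{lemma}\label{lem:exist}
Let $X,B\in\K^{n\times k}$ with $\rank(X)=k$, and put $Z:=\mat{X\\B}$. There is $A\in\S$ with $AX=B$ if and only if $Z^*F_\S Z=0$ and, in the case $\S=\G$, also $\rank(B)=k$.
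\end{lemma}

\pf Necessity follows from (\ref{eq:graph}). For $\G$, sufficiency is Witt's theorem: a bijective isometry between two subspaces of a nondegenerate space extends to an isometry of the whole space (see, e.g., \cite{SW}). For the algebras we use the construction in \cite{AA13,MMT}. There is a sign $s$ such that $A\in\S$ means $(MA)^*=sMA$. With $Y:=MB$, the hypothesis reads $Y^*X=sX^*Y$. Then $MA:=YX^\dagger+s(YX^\dagger)^*(I-XX^\dagger)$ defines a solution. \eproof

According to $\K$, $*$ and the sign, a form $z^*Fw$ has one of five {\em types}:
\begin{center}
(1) real symmetric,\quad (2) complex Hermitian or skew-Hermitian,\\
(3) real skew-symmetric,\quad (4) complex symmetric,\quad (5) complex skew-symmetric.
\end{center}
Put $c:=1$ for types 1--3, and $c:=2$ for the complex bilinear types 4 and 5. For an arbitrary matrix $Z$ over $\K$, and for $F$ as above, define the {\em lifts}
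$$\wh Z:=\begin{cases}Z,&c=1,\\ \diag(Z,\bar Z),&c=2,\end{cases}\qquad\quad
\wt F:=\begin{cases}F,&c=1,\ F^H=F,\\ iF,&c=1,\ F^H=-F,\\ \mat{0&F^H\\F&0},&c=2.\end{cases}$$
The matrix $\wt F$ is Hermitian. Both lifts preserve the spectral norm, and they respect direct sums up to a permutation of coordinates. Furthermore,
\begin{equation}\label{eq:lift}
\wt{Q^*FQ}=\wh Q^H\wt F\wh Q,\qquad \wh{Q^HHQ}=\wh Q^H\wh H\wh Q .
\end{equation}

We use two standard facts about inertia. Let $P$ be Hermitian and nonsingular, and let $D$ be Hermitian. The first fact is Haynsworth's formula
\begin{equation}\label{eq:hay}
\In\mat{P&Y\\Y^H&D}=\In(P)+\In(D-Y^HP^{-1}Y).
\end{equation}
The second is that, if $Y$ has full column rank, then
\begin{equation}\label{eq:restrict}
\pi_0\big(P|_{\ker Y^H}\big)=\pi(P)-\pi(Y^HP^{-1}Y),
\end{equation}
where $P|_{\ker Y^H}$ is the restriction of the form. To see this, take $D=0$ and choose a basis in which $Y=[0\ \ I_k]^T$. Eliminating the trailing block of order $2k$ shows that the left side of (\ref{eq:hay}) equals $\In(P|_{\ker Y^H})+(k,k,0)$. Comparing the numbers of negative eigenvalues gives (\ref{eq:restrict}).

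\section{Neutral subspaces and Hermitian pencils}

In this section $F,H\in\K^{N\times N}$ satisfy $F^*=\pm F$ and $H^H=H$. We write $f(z,w):=z^*Fw$ and $h(z,w):=z^HHw$. In type 2 we assume that $F$ is Hermitian, since replacing a skew-Hermitian $F$ by $iF$ changes neither $\wt F$ nor the neutral subspaces.

We call a pair $(H,F)$ of order $2m$ {\em balanced} if it has two neutral subspaces of dimension $m$, with $h$ positive definite on one and negative definite on the other. The following pairs, with $a\in\R$, are called {\em elementary}. Here $\Omega:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.
\begin{center}
\begin{tabular}{c|c|l}
type & $(H,F)$ & eigenvalues of $\wh H+t\wt F$\\ \hline
1, 2 & $(a,1)$ or $(a,-1)$ & $a+t$ or $a-t$, respectively\\
4 & $(a,1)$ & $a+t$ and $a-t$\\
3, 5 & $(aI_2,\Omega)$ & $a+t$ and $a-t$, each $c$ times
\end{tabular}
\end{center}
The next lemma is the generic case of the classical canonical forms for pairs of forms (see, e.g., \cite{LR} for the real skew-symmetric type). We prove it in the form that we need.

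\begin{lemma}\label{lem:split}
Let $F$ be nonsingular. For a dense set of Hermitian $H\in\K^{N\times N}$, the space $\K^N$ is a direct sum of subspaces that are mutually orthogonal for both $f$ and $h$, and on each of which the pair is balanced or, in a suitable basis, elementary.
\end{lemma}

\pf Define $T:\K^N\to\K^N$ by $f(Tz,w)=h(z,w)$. This map is linear if $c=1$ and conjugate-linear if $c=2$. Since $h$ is Hermitian, we have $f(Tz,w)=f(z,Tw)$ in types 1 and 2. In types 3--5 we have
\begin{equation}\label{eq:T}
f(Tz,w)=s\,\overline{f(z,Tw)},\qquad\mbox{where } F^T=sF.
\end{equation}
Put $R:=T$ in types 1 and 2, and $R:=T^2$ in types 3--5. Then $R$ is linear and $f(Rz,w)=f(z,Rw)$.

In types 1, 2 and 4, let $\chi$ be the characteristic polynomial of $R$. In types 3 and 5 the matrix $F(\lambda I-R)$ is skew-symmetric, and we let $\chi(\lambda):=\mathrm{Pf}(F(\lambda I-R))/\mathrm{Pf}(F)$, whose square is the characteristic polynomial. The product of $\det H$ and the discriminant of $\chi$ is a polynomial in the real coordinates of $H$. It does not vanish identically. Indeed, after reducing $F$ by congruence, we can choose $H$ so that $(H,F)$ is a direct sum of elementary pairs with distinct positive $a$. Hence, on a dense set, $H$ is nonsingular and $\chi$ has simple roots. Fix such an $H$.

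If $\K=\R$, extend $f$ bilinearly and $T$ linearly to $\C^N$. Let $E_\theta$ be the generalized eigenspace of $R$ for the eigenvalue $\theta$. It has dimension 1 in types 1, 2, 4, and dimension 2 in types 3, 5. The spaces $E_\theta$ and $E_{\theta'}$ are $f$-orthogonal unless $\theta'=\theta$ (unless $\theta'=\bar\theta$, in type 2). In types 3 and 5, $E_\theta$ is therefore a symplectic plane, and the self-adjoint map $R$ is scalar on it. The spectrum of $R$ is closed under conjugation. This is clear in types 1 and 3. It follows from the nondegeneracy of $f$ in type 2, and from $TE_\theta=E_{\bar\theta}$ in types 4 and 5.

Let $U_\theta:=(E_\theta+E_{\bar\theta})\cap\K^N$. These subspaces decompose $\K^N$. They are $T$-invariant and mutually $f$-orthogonal, hence also $h$-orthogonal. In particular both forms are nondegenerate on each of them.

Suppose that $\theta$ is real. In types 1, 2 and 4, $U_\theta$ is a line, and scaling makes the pair elementary. In types 3 and 5, $U_\theta$ is a plane in which every line is neutral. If $h$ is indefinite on it, the pair is balanced. If $h$ is definite, choose an $h$-orthogonal basis $u,v$ with $h(u,u)=h(v,v)$. After a common scaling, and an interchange if necessary, $f(u,v)=1$, and the pair is elementary.

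Now suppose that $\theta$ is not real. We show that $U_\theta$ is balanced. In each type we exhibit a neutral subspace of half the dimension on which $h$ is definite. The two choices of $\tau=\pm1$, or of the square root $\zeta$, give the two signs.

{\em Type 1.} Choose $u\in E_\theta$ with $f(u,u)=\tau i$, and put $z:=\re u$. Since $f(u,\bar u)=0$, we get $f(z,z)=0$ and $h(z,z)=-\frac12\tau\,\im\theta$.

{\em Type 2.} Choose $u\in E_\theta$ and $v\in E_{\bar\theta}$ with $f(u,v)=1$, and put $z:=u+\tau iv$. Then $f(z,z)=0$ and $h(z,z)=2\tau\,\im\theta$.

{\em Type 3.} On $E_\theta$ the map $T$ is skew-adjoint and $T^2=\theta I$. So there are $u,v\in E_\theta$ with $Tu=\omega u$, $Tv=-\omega v$ and $f(u,v)=1$, where $\omega^2=\theta$. Consider the real plane of vectors $z_\xi:=\re(\xi u+\tau\bar\xi v)$, $\xi\in\C$. We have
$$f(z_\xi,z_{\xi'})=\tfrac12\tau\,\re(\xi\bar\xi'-\bar\xi\xi')=0,\qquad h(z_\xi,z_\xi)=\tau|\xi|^2\,\re\omega,$$
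and $\re\omega\neq0$.

{\em Type 4.} Choose $u\in E_\theta$ with $f(u,u)=1$. By (\ref{eq:T}), $f(Tu,Tu)=\bar\theta$. Let $\zeta^2=-1/\bar\theta$ and $z:=u+\zeta Tu$. Then $f(z,z)=0$. Since $Tz=Tu+\bar\zeta\theta u$, we get $h(z,z)=2\,\re(\zeta\bar\theta)$. This is nonzero because $(\zeta\bar\theta)^2=-\bar\theta$ is not real.

{\em Type 5.} Choose $u,v\in E_\theta$ with $f(u,v)=1$. By (\ref{eq:T}), $f(Tu,Tv)=-\bar\theta$. Let $\zeta^2=1/\bar\theta$, $z_1:=u+\zeta Tv$ and $z_2:=v-\zeta Tu$. Then $f(z_1,z_2)=1-\zeta^2\bar\theta=0$. From $Tz_1=Tu+\bar\zeta\theta v$ and $Tz_2=Tv-\bar\zeta\theta u$ we get
$$h(z_1,z_2)=0,\qquad h(z_1,z_1)=h(z_2,z_2)=-2\,\re(\zeta\bar\theta).$$
The last number is nonzero because $(\zeta\bar\theta)^2=\bar\theta$ is not real. \eproof

\begin{lemma}\label{lem:pair}
Let $a_1\ge\cdots\ge a_r$ and $b_1\ge\cdots\ge b_{r'}$ be real, and let $e\ge1$ be an integer. Suppose that $\#\{j:a_j+t>0\}+\#\{j:b_j-t>0\}\ge e$ for all $t\in\R$. Then $r,r'\ge e$, and $a_j+b_{e+1-j}>0$ for $1\le j\le e$.
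\end{lemma}

\pf Letting $t\to\pm\infty$ gives $r,r'\ge e$. At $t=-a_j$ the first count is at most $j-1$, so the second is at least $e+1-j$. \eproof

\begin{theorem}\label{thm:neutral}
Let $F^*=\pm F$, possibly singular, and let $H^H=H$. Let $1\le d\le N$, and let $L_0\subset\ker F$ be a subspace of dimension at most $d$ on which $h\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a neutral subspace $L\supset L_0$ of dimension $d$ on which $h\ge0$.
\item[(ii)] $\pi_0(\wh H+t\wt F)\ge cd$ for every $t\in\R$.
\end{enumerate}
\end{theorem}

\pf Assume (i), and let the columns of $Q$ be a basis of $L$. By (\ref{eq:lift}), the form $\wh H+t\wt F$ is nonnegative on the range of $\wh Q$, which has dimension $cd$. This gives (ii).

Assume (ii). The neutral subspaces of dimension $d$ that contain $L_0$ form a compact set. So it suffices to prove (i) for a sequence of matrices $H'$ tending to $H$. Take $H'$ close to $H$ with $H'-H$ positive definite. By first perturbing its restriction to $\ker F$, we can make this restriction nondegenerate. Then $\K^N$ is the direct sum of $\ker F$ and its $H'$-orthogonal complement, on which $f$ is nondegenerate and $H'$ is given by a Schur complement. By perturbing the complementary diagonal block of $H'$, we can arrange that Lemma~\ref{lem:split} applies to this Schur complement. Rename $H'$ as $H$. Now $h$ is positive definite on $L_0$, and
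$$\pi(\wh H+t\wt F)\ge cd\qquad\mbox{for all }t\in\R.$$

The count on the left is additive over the summands. Choose a maximal subspace $L_1\supset L_0$ of $\ker F$ on which $h$ is positive definite. The summand $\ker F$ contributes $c\dim L_1$ to the count. A balanced summand of dimension $2m_j$ contributes at most $cm_j$, because the pencil is negative definite on the lift of its negative neutral subspace. In each balanced summand choose a positive neutral subspace of dimension $m_j$. Put $e:=d-\dim L_1-\sum_jm_j$.

Suppose that $e\ge1$. The elementary summands then contribute at least $ce$ for every $t$. We find in their sum a neutral subspace of dimension $e$ on which $h$ is positive definite. In each case below the parameters are arranged in decreasing order.

{\em Types 1 and 2.} Let $u_j$ span the summands $(a_j,1)$, and let $v_j$ span the summands $(b_j,-1)$. By Lemma~\ref{lem:pair}, $a_j+b_{e+1-j}>0$. Take the vectors $u_j+v_{e+1-j}$ for $1\le j\le e$.

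{\em Type 4.} Let $u_j$ span the summands $(a_j,1)$. Lemma~\ref{lem:pair}, with $b_j=a_j$ and with $2e$ in place of $e$, gives $a_j+a_{2e+1-j}>0$. Take the vectors $u_j+iu_{2e+1-j}$ for $1\le j\le e$.

{\em Types 3 and 5.} Let $u_j,v_j$ be the basis of the summand $(a_jI_2,\Omega)$. Lemma~\ref{lem:pair}, with $b_j=a_j$, gives $a_j+a_{j'}>0$, where $j':=e+1-j$. For each $j<j'$ take the two vectors $u_j+u_{j'}$ and $v_j-v_{j'}$. If $e$ is odd, take also $u_{(e+1)/2}$.

In all cases we have $e$ vectors that span a neutral subspace, are mutually $h$-orthogonal, and have positive $h$-values.

Whether or not $e\ge1$, the sum of all the chosen subspaces is neutral, contains $L_0$ and has dimension at least $d$, and $h$ is positive definite on it. Any subspace of it that has dimension $d$ and contains $L_0$ satisfies (i). \eproof

\section{Structured mapping and inverse least-squares problems}

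We begin with {\sc Problem-I}. If $AX=B$ has any solution, then dependent columns of $X$ can be deleted together with the corresponding columns of $B$. So we assume that $X$ has full column rank. If the conditions of Lemma~\ref{lem:exist} fail, then $\eta^\S=\infty$.

\begin{theorem}\label{thm:map}
Let $\S\in\{\G,\J,\L\}$ and $A_0\in\K^{n\times n}$. Let $X,B\in\K^{n\times k}$, $k\ge0$, with $\rank(X)=k$, satisfy the conditions of Lemma~\ref{lem:exist}. Let $Z:=\mat{X\\B}$, and let the columns of $Q=\mat{Q_1\\Q_2}\in\K^{2n\times(2n-k)}$ be a basis of $\ker(Z^*F_\S)$. Set
$$H_1:=Q_1^HQ_1,\qquad H_2:=(Q_2-A_0Q_1)^H(Q_2-A_0Q_1),\qquad F:=Q^*F_\S Q.$$
Then the infimum $\eta:=\eta^\S(A_0;X,B)$ is attained, and the following hold.
\begin{enumerate}
\item[(a)] For $\ep\ge0$, we have $\eta\le\ep$ if and only if $\pi_0(\ep^2\wh H_1-\wh H_2+t\wt F)\ge cn$ for all $t\in\R$.
\item[(b)] If the basis is chosen so that $H_1+H_2=I$, then
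$$\frac{\eta^2}{1+\eta^2}=\sup_{t\in\R}\lambda_{cn}(\wh H_2+t\wt F).$$
\end{enumerate}
\end{theorem}

\pf The set of solutions is closed and nonempty, so the infimum is attained. Put $V:=\ker(Z^*F_\S)$. An $n$-dimensional subspace $L\subset\K^{2n}$ on which
$$h_\ep(x,y):=\ep^2\|x\|^2-\|y-A_0x\|^2$$
is nonnegative contains no nonzero vector $(0,y)$. Hence such subspaces are exactly the graphs of the matrices $A$ with $\|A-A_0\|_2\le\ep$. By (\ref{eq:graph}), we have $A\in\S$ and $AX=B$ if and only if the graph is neutral and contains $\range(Z)$.

A neutral subspace that contains $\range(Z)$ lies in $V$. Conversely, let $L\subset V$ be neutral of dimension $n$. Then $L+\range(Z)$ is neutral. Since $F_\S$ is nonsingular, no neutral subspace has dimension greater than $n$, and so $L\supset\range(Z)$.

Thus $\eta\le\ep$ if and only if $V$ contains an $n$-dimensional neutral subspace on which $h_\ep\ge0$. In the basis $Q$ the two forms have matrices $F$ and $\ep^2H_1-H_2$. Theorem~\ref{thm:neutral}, with $L_0=\{0\}$, now gives (a).

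The matrix $H_1+H_2$ is positive definite, so the normalization in (b) is possible. With it, $\ep^2\wh H_1-\wh H_2=\ep^2I-(1+\ep^2)\wh H_2$. Let $\kappa$ be the supremum in (b). After rescaling $t$, part (a) says that $\eta\le\ep$ if and only if $\kappa\le\ep^2/(1+\ep^2)$. Taking $t=0$ shows that $\kappa\ge0$, and (b) follows. \eproof

We record the group case in explicit form. Put
$$m:=cn,\qquad J:=\wt M,\qquad C:=\wh A_0 .$$
After a permutation of coordinates, $\wt{F_\G}=\diag(J,-J)$ and $\range(\wh Q)=\ker(\wh Z^H\wt{F_\G})$. So part (a) states that $\eta^\G(A_0;X,B)\le\ep$ if and only if, for every real $t$, the Hermitian form
\begin{equation}\label{eq:form}
\ep^2\|x\|^2-\|y-Cx\|^2+t\,(x^HJx-y^HJy)
\end{equation}
has at least $m$ nonnegative eigenvalues on the subspace
\begin{equation}\label{eq:sub}
\{(x,y)\in\C^{2m}:\ \wh X^HJx=\wh B^HJy\}.
\end{equation}
For $k=0$ we may take $Q=\left[\begin{smallmatrix}I&0\\A_0&I\end{smallmatrix}\right]$ in part (b). Replacing $t$ by $-t$ gives the following formula.

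\begin{corollary}\label{cor:near}
For every $A_0\in\K^{n\times n}$, the distance $d:=\dist_2(A_0,\G)$ satisfies
$$\frac{d^2}{1+d^2}=\sup_{t\in\R}\lambda_m\left(\mat{t(C^HJC-J)&tC^HJ\\ tJC&I+tJ}\right).$$
\end{corollary}

\begin{remark}\rm {\bf (Backward errors.)} Let $(X,D)$ be an approximate invariant pair of $A_0\in\G$, with $X$ of full column rank. Its structured backward error is
$$\inf\{\|E\|_2:\ A_0+E\in\G,\ (A_0+E)X=XD\}=\eta^\G(A_0;X,XD).$$
By Lemma~\ref{lem:exist}, it is finite precisely when $D$ is nonsingular and $D^*(X^*MX)D=X^*MX$. In that case Theorem~\ref{thm:map} gives its exact value. A nonreal eigenpair $(\lambda,x)$ of a real matrix is covered by taking $X=[\re x\ \ \im x]$ and the corresponding real $2\times2$ matrix $D$.
\end{remark}

Next we solve {\sc Problem-II}. No assumption is made on $X$ or $B$.

\begin{theorem}\label{thm:ls}
Let $\S\in\{\G,\J,\L\}$ and $X,B\in\K^{n\times p}$. Set
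$$W:=\mat{X&0\\B&I_n},\quad F:=W^*F_\S W,\quad \Pi:=\diag(0_p,I_n),\quad \kappa:=\sup_{t\in\R}\lambda_{cp}(\wh\Pi+t\wt F).$$
Then $0\le\kappa<1$ and
$$\rho^\S(X,B)=\max\Big\{\|B(I-X^\dagger X)\|_2,\ \sqrt{\kappa/(1-\kappa)}\Big\}.$$
The infimum is attained for $\S\in\{\J,\L\}$. For $\S=\G$ it is attained whenever $\rank(X^*MX)=\rank(X)$.
\end{theorem}

\pf Let $\mathcal Y$ be the set of $Y\in\K^{n\times p}$ such that $Y$ vanishes on $\ker X$ and the range of $\mat{X\\Y}$ is neutral for $F_\S$. This set is closed and contains $\S X:=\{AX:A\in\S\}$. We claim that it is the closure of $\S X$. To prove this we may restrict $X$ and $Y$ to $(\ker X)^\perp$, and so assume that $X$ has full column rank. For $\J$ and $\L$, Lemma~\ref{lem:exist} gives $\mathcal Y=\S X$.

For $\G$, let $Y\in\mathcal Y$, and let $P$ be the orthogonal projector onto $\ker Y$. Then $X^*MXP=Y^*MYP=0$. If $X^*MX$ is nonsingular, then $P=0$ and $Y\in\G X$ by Lemma~\ref{lem:exist}. In general, the lemma applied on $(\ker Y)^\perp$ gives $A_1\in\G$ with $A_1X(I-P)=Y$. For real $\tau\ne0$ the matrix $Y_\tau:=A_1X(I-P+\tau P)$ has full column rank, and $Y_\tau^*MY_\tau=X^*MX$. Hence $Y_\tau\in\G X$, and $Y_\tau\to Y$ as $\tau\to0$. This proves the claim and the assertions on attainment.

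We return to the given $X$. Put $L_0:=\{(u,-Bu):Xu=0\}$, a subspace of $\ker F$. A matrix $B+E$ belongs to $\mathcal Y$ if and only if the graph $\{(u,Eu)\}\subset\K^{p+n}$ is neutral for $F$ and contains $L_0$. Therefore $\rho^\S(X,B)\le\ep$ if and only if there is a neutral subspace $L\supset L_0$ of dimension $p$ on which the form $\ep^2I-(1+\ep^2)\Pi$ is nonnegative. This form is nonnegative on $L_0$ exactly when $\ep\ge\|B(I-X^\dagger X)\|_2$. For such $\ep$, Theorem~\ref{thm:neutral} shows that $L$ exists if and only if $\kappa\le\ep^2/(1+\ep^2)$. Since $\rho^\S(X,B)$ is finite and $\kappa\geq 0$, the result follows. \eproof

The conditions on $t$ can be checked in finitely many steps.

\begin{corollary}\label{cor:poly}
Suppose that $\ep$ is rational and that the entries of $M,A_0,X,B$ have rational real and imaginary parts. Then each of the inequalities $\eta^\S(A_0;X,B)\le\ep$ and $\rho^\S(X,B)\le\ep$ can be decided in polynomial time.
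\end{corollary}

\pf The solvability conditions, a basis $Q$, and the test $\ep\ge\|B(I-X^\dagger X)\|_2$ require only rational linear algebra. It remains to decide whether a Hermitian pencil $P(t)=P_0+tP_1$ with rational data, of order $N$ say, has $\pi_0(P(t))$ at least a given integer for all real $t$.

Let $g(t)$ be the coefficient of the lowest power of $\lambda$ that occurs in $\det(\lambda I-P(t))$. It is a nonzero rational polynomial of degree at most $N$. On each open interval between its real roots, the rank of $P(t)$ is constant, and hence so is the inertia. At a root, $\pi_0$ is at least as large as at nearby points. So it suffices to compute the inertia at one rational point in each of at most $N+1$ intervals. Computing $g$, separating its roots and finding these inertias all take polynomial time. \eproof

\section{Sharp bounds for automorphism groups}

We first show that a matrix which nearly satisfies the two defining equations of $\G$ is close to $\G$, however large its norm may be.

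\begin{theorem}\label{thm:dist}
For every $A_0\in\K^{n\times n}$,
$$\dist_2(A_0,\G)^2\le\|A_0^*MA_0-M\|_2\,\|A_0M^{-1}A_0^*-M^{-1}\|_2 .$$
If $M$ is unitary, the right side equals $\|A_0^\star A_0-I\|_2\,\|A_0A_0^\star-I\|_2$, and equality holds for $A_0=0$.
\end{theorem}

\pf Denote the two factors by $\delta_1$ and $\delta_2$. From the definition of the lifts,
$$\delta_1=\|C^HJC-J\|_2,\qquad \delta_2=\|CJ^{-1}C^H-J^{-1}\|_2.$$
If either vanishes, then $A_0\in\G$. Otherwise put $\ep^2:=\delta_1\delta_2$, and write the form (\ref{eq:form}) as $H+tF$ with $F:=\diag(J,-J)$. Both $H$ and $F$ have $m$ positive and $m$ negative eigenvalues. We must show that $\pi_0(H+tF)\ge m$ for all real $t$.

Let $|t|\le\delta_2$. On the $m$-dimensional subspace $y=Cx$ the form equals
$$\ep^2\|x\|^2-t\,x^H(C^HJC-J)x\ge(\ep^2-|t|\delta_1)\|x\|^2\ge0 .$$

Let $|t|>\delta_2$. Apply (\ref{eq:hay}) to $\mat{-H^{-1}&I\\I&tF}$, with each diagonal block in turn as the pivot. Since $\In(-H^{-1})=\In(tF)$, we obtain
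$$\In(H+tF)=\In(-H^{-1}-t^{-1}F^{-1}).$$
The value of the form $-H^{-1}$ at $(x,y)$ is $\|y\|^2-\ep^{-2}\|x+C^Hy\|^2$. So on the $m$-dimensional subspace $x=-C^Hy$, the form $-H^{-1}-t^{-1}F^{-1}$ equals
$$\|y\|^2-t^{-1}y^H(CJ^{-1}C^H-J^{-1})y\ge(1-\delta_2/|t|)\|y\|^2\ge0 .$$
This proves the inequality. For unitary $M$, the second expression follows from unitary invariance. Finally, $\dist_2(0,\G)=1$, because $I\in\G$ and $|\det A|=1$ for all $A\in\G$. \eproof

\begin{example}\rm One residual alone does not control the distance. Let $\K=\R$ and $M=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, so that every element of $\G$ is diagonal or antidiagonal. Let $A_0=\left[\begin{smallmatrix}r&r\delta\\0&1/r\end{smallmatrix}\right]$ with $r>0$ and $0<\delta\le1$. Then $\delta_1=2\delta$ and $\delta_2=2r^2\delta$, while $r\delta\le\dist_2(A_0,\G)\le\sqrt{\delta_1\delta_2}=2r\delta$.
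\end{example}

For the rest of the paper $M$ is unitary, so that $J=\wt M$ satisfies $J^2=I$. Let $m_+$ and $m_-$ be the multiplicities of its eigenvalues $1$ and $-1$. For $z\in\C^m$ put
$$z_\pm:=\tfrac12(I\pm J)z,\qquad \nrm{z}:=\|z_+\|+\|z_-\| .$$
The {\em Witt index} of $M$ is the largest dimension of a subspace of $\K^n$ that is neutral for $M$. The lift of such a subspace is neutral for $J$, so $c$ times the Witt index is at most $\min(m_+,m_-)$.

\begin{theorem}\label{thm:witt}
Let $M$ be unitary. Let $X,B\in\K^{n\times k}$ have rank $k\ge1$ and satisfy $X^*MX=B^*MB$. Set
$$\sigma:=\min\{\|A\|_2:A\in\G,\ AX=B\},\qquad \nu:=\max(\|BX^\dagger\|_2,\|XB^\dagger\|_2).$$
\begin{enumerate}
\item[(a)] We have $1\le\nu\le\sigma$ and $\sigma+\sigma^{-1}\le1+\nu^2$.
\item[(b)] If $k$ is at most the Witt index of $M$, then $\sigma^2+\sigma^{-2}\le2\nu^2$, and $\sigma$ equals
$$\ell:=\max_{0\ne u\in\C^{ck}}\ \max\left\{\frac{\nrm{\wh Bu}}{\nrm{\wh Xu}},\ \frac{\nrm{\wh Xu}}{\nrm{\wh Bu}}\right\}.$$
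\end{enumerate}
\end{theorem}

\pf The product $BX^\dagger XB^\dagger=BB^\dagger$ has norm 1, so $\nu\ge1$. For $A\in\G$ we have $\|A^{-1}\|_2=\|A^\star\|_2=\|A\|_2$, and hence $\nu\le\sigma$. If $J=\pm I$, then $\G$ consists of unitary matrices, $\sigma=\nu=1$, and the Witt index is zero. So assume that $m_+,m_-\ge1$. Lifting does not change $\nu$, and $\wh X^HJ\wh X=\wh B^HJ\wh B$ by (\ref{eq:lift}). For $u\in\C^{ck}$ we write $x:=\wh Xu$ and $b:=\wh Bu$. Then
\begin{equation}\label{eq:iso}
\|x_+\|^2-\|x_-\|^2=\|b_+\|^2-\|b_-\|^2,\qquad \nu^{-1}\|x\|\le\|b\|\le\nu\|x\| .
\end{equation}

{\em Step 1: a criterion for $\sigma\le\mu$.} Let $\mu>1$. With $C=0$ and $\ep=\mu$, the form (\ref{eq:form}) has the matrix $P(t):=\diag(\mu^2I+tJ,\,-I-tJ)$. The subspace (\ref{eq:sub}) is $\ker Y^H$, where $Y:=\mat{J\wh X\\-J\wh B}$. The condition to be checked is closed in $t$, so we may omit $t=\pm1$ and $t=\pm\mu^2$. For all other $t$, the matrix $P(t)$ is nonsingular and
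$$Y^HP(t)^{-1}Y=\Phi(t):=\wh X^H(\mu^2I+tJ)^{-1}\wh X-\wh B^H(I+tJ)^{-1}\wh B .$$
The number $\pi(P(t))$ equals $m$ if $|t|<1$ or $|t|>\mu^2$. It equals $m+m_-$ if $1<t<\mu^2$, and $m+m_+$ if $1<-t<\mu^2$. By (\ref{eq:restrict}), $\sigma\le\mu$ holds if and only if both of the following hold.
\begin{enumerate}
\item[(O)] $\Phi(t)$ is negative semidefinite for $|t|<1$ and for $|t|>\mu^2$.
\item[(I)] $\pi(\Phi(t))\le m_-$ and $\pi(\Phi(-t))\le m_+$ for $1<t<\mu^2$.
\end{enumerate}

{\em Step 2: condition (O) holds if and only if $\mu\ge\ell$.} Fix $u\neq0$. The scalar $u^H\Phi(t)u$ is the function $\Phi$ of a real problem of order two, with $M_0=\diag(1,-1)$ and the vectors
$$x_0:=(\|x_+\|,\|x_-\|)^T,\qquad b_0:=(\|b_+\|,\|b_-\|)^T.$$
For that problem (I) is automatic. By Step 1, the scalar $u^H\Phi(t)u$ is therefore nonpositive on the range in (O) if and only if some automorphism of $M_0$ of norm at most $\mu$ maps $x_0$ to $b_0$.

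Use the orthonormal basis $(1,\pm1)^T/\sqrt2$. In it, $x_0$ has coordinates $(\alpha,\beta)$ and $b_0$ has coordinates $(\alpha',\beta')$, where
$$\alpha=\nrm{x}/\sqrt2\ge|\beta|,\qquad \alpha'=\nrm{b}/\sqrt2\ge|\beta'|,\qquad \alpha\beta=\alpha'\beta'.$$
The automorphisms are the diagonal and antidiagonal matrices with entries $a$ and $1/a$. Put $r:=\alpha'/\alpha$. The only diagonal solution is $\diag(r,1/r)$, which has norm $\max(r,1/r)$. An antidiagonal solution has $\alpha'=a\beta$ and $\alpha=a\beta'$, so $|a|\ge\max(r,1/r)$. The smallest norm is thus $\max(r,1/r)$. Since $r=\nrm{b}/\nrm{x}$, the assertion follows.

If $r\ge1$, then $\beta^2\le\alpha^2$ gives
$$\nu^2\ge\frac{\|b\|^2}{\|x\|^2}=\frac{r^2\alpha^2+r^{-2}\beta^2}{\alpha^2+\beta^2}\ge\frac{r^2+r^{-2}}2 .$$
If $r\le1$, we interchange $x$ and $b$. Hence, for every $k$,
\begin{equation}\label{eq:ell}
\ell^2+\ell^{-2}\le2\nu^2 .
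\end{equation}

{\em Step 3: proof of (b).} Here $\Phi$ has order $ck\le\min(m_+,m_-)$, so (I) is automatic. Thus, for $\mu>1$, we have $\sigma\le\mu$ if and only if $\ell\le\mu$. Since $\sigma,\ell\ge1$, we get $\sigma=\ell$, and (\ref{eq:ell}) gives the bound.

{\em Step 4: proof of (a).} It suffices to verify (O) and (I) for every $\mu>1$ with $\mu+\mu^{-1}\ge1+\nu^2$. For such $\mu$,
$$\mu^2+\mu^{-2}\ge\nu^4+2\nu^2-1\ge2\nu^2.$$
So $\mu\ge\ell$ by (\ref{eq:ell}), and (O) holds.

Let $1<t\le\mu$. The vectors $u$ with $b_-=0$ form a subspace of codimension at most $m_-$. On this subspace, (\ref{eq:iso}) gives
$$u^H\Phi(t)u=\frac{\mu^2\|x\|^2-t\|b\|^2}{\mu^4-t^2}-\frac{\|b\|^2}{1+t}\le\left(\frac{\nu^2\mu^2-t}{\mu^4-t^2}-\frac1{1+t}\right)\|b\|^2 .$$
The bracket is nonpositive if and only if $\nu^2\mu^2\le(\mu^4+t)/(1+t)$. The right side of this inequality decreases in $t$, and its value at $t=\mu$ is $\mu^2(\mu-1+\mu^{-1})\ge\mu^2\nu^2$. Hence $\pi(\Phi(t))\le m_-$.

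Let $\mu\le t<\mu^2$, and put $t':=\mu^2/t\in(1,\mu]$. Since $J^2=I$,
$$t(\mu^2I+tJ)^{-1}=J-t'(I+t'J)^{-1},\qquad t(I+tJ)^{-1}=J-t'(\mu^2I+t'J)^{-1}.$$
Together with $\wh X^HJ\wh X=\wh B^HJ\wh B$, these identities give $t\,\Phi(t)=t'\,\Psi(t')$. Here $\Psi$ is defined like $\Phi$, with $X$ and $B$ interchanged. The hypotheses are symmetric in $X$ and $B$, so the previous paragraph applies to $\Psi(t')$. Again $\pi(\Phi(t))\le m_-$.

Replacing $J$ by $-J$ gives $\pi(\Phi(-t))\le m_+$ for $1<t<\mu^2$. Thus (I) holds. \eproof

Both upper bounds are attained for every value of $\nu$.

\begin{example}\rm Let $\K=\R$, $\phi\ge0$, $\gamma:=\cosh\phi$ and $s:=\sinh\phi$. For $M=\diag(1,-1)$, $X=(1,0)^T$ and $B=(\gamma,s)^T$, we have $\nu^2=\cosh2\phi$ and $\sigma=\ell=e^\phi$. So equality holds in (b).

For (a), take
$$M=\diag(1,1,-1),\qquad X=\mat{1&0\\0&\gamma\\0&s},\qquad B=\mat{\gamma&0\\0&1\\s&0}.$$
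Then $X^TMX=B^TMB=I$ and $\nu^2=\gamma^2+s^2=2\gamma^2-1$. A solution $A\in\G$ maps the $M$-orthogonal complement of $\range(X)$ to that of $\range(B)$. Therefore $A(0,s,\gamma)^T=\pm(s,0,\gamma)^T$. Since $e_3=\gamma(0,s,\gamma)^T-s(0,\gamma,s)^T$, we get $|A_{33}|=\gamma^2$. The singular values of $A$ lie between $\|A\|_2^{-1}$ and $\|A\|_2$, and $A^{-T}=MAM$. Hence
$$\|A\|_2+\|A\|_2^{-1}\ge\|A+A^{-T}\|_2\ge2|A_{33}|=1+\nu^2 .$$
So equality holds in (a). For $\phi>0$ we have $\sigma^2+\sigma^{-2}=\nu^4+2\nu^2-1>2\nu^2$, and thus $\sigma>\ell$ by (\ref{eq:ell}). The restriction on $k$ in (b) therefore cannot be dropped.
\end{example}

\vone\noindent{\bf Conclusion.} In the spectral norm, the optimal values of the nearest structured mapping problem and of the inverse least-squares problem are given by one-parameter eigenvalue formulas, for automorphism groups as well as for Jordan and Lie algebras (Theorems~\ref{thm:map} and~\ref{thm:ls}). For the groups, the underlying criterion yields a residual bound for the distance (Theorem~\ref{thm:dist}) and, when $M$ is unitary, Witt's theorem with a best possible norm bound (Theorem~\ref{thm:witt}). We have not treated the Frobenius norm, parametrized all optimal solutions, or studied their computation in floating-point arithmetic.

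\end{document}
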